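\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}{Definition}
\newcommand{\myparab}[1]{\smallskip\noindent\textbf{#1} }
\newcommand{\Lap}{\mathrm{Laplace}}
\newcommand{\JoinOp}{\mathtt{Join}}

\title{Bounding Sensitivity One Vertex at a Time\\
\large A Short Proof of Privacy for Triangles by Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Proserpio, Goldberg and McSherry that the number of triangles with vertex degrees $x,y,z$ can be published, for all $x,y,z$ at once, with $\epsilon$-differential privacy and Laplace noise of scale $6(x^2+y^2+z^2)/\epsilon$. The original proof runs through the stability theory of their language wPINQ. Ours needs only the Laplace mechanism and the fact that a vertex of degree $d$ lies in at most $\binom d2$ triangles. It also lowers the constant from $6$ to $2$.

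The same method proves their companion theorem on squares, extends it to cycles of any length, and identifies $1/\sqrt2$ as the best constant for triangles. Separately, we reduce their stability theorem for the weighted Join to one identity and one estimate.
\end{abstract}

\section{Introduction}

Differential privacy (DP)~\cite{DMNS} requires a published graph statistic to hide whether any one edge is present. This is demanding for statistics that classify subgraphs by the degrees of their vertices, such as those that drive the graph generators of~\cite{MKFV}. Proserpio, Goldberg and McSherry~\cite{PGM} designed the weighted query language wPINQ to handle such statistics. Their principal application, \emph{triangles by degree}, shows that the count for each degree triple $(x,y,z)$ needs noise of scale only $6(x^2+y^2+z^2)/\epsilon$, however large the graph is~\cite[Theorem~2]{PGM}.

Their proof expresses the statistic as a program with four \texttt{Join} operations and a \texttt{GroupBy}. It relies on a stability theorem for each of these two operators, computes the exact weight of a record after every \texttt{Join}, and charges for eighteen uses of the input. In this paper we replace all of these steps with one count.

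\subsection{Charging the endpoints of an edge}

Consider a wheel with many spokes, and attach a new leaf to its hub. No triangle is created or destroyed. Yet the hub's degree has changed, so \emph{every} triangle is now filed under a different degree triple. Any proof of privacy has to pay for this movement.

We pay for it in the crudest way available. We treat all triangles that touch an endpoint of the new edge as if they had been deleted and then inserted afresh. A triangle costs the reciprocal of the noise on its count. At a vertex of degree $d$ there are at most $d^2/2$ triangles, and each is covered by noise of order at least $d^2$, so the total cost is a constant.

\subsection{Our results}

In Section~\ref{sec:load} we make this charging argument precise. In Section~\ref{sec:tbd} we deduce the triangle theorem, and a reader who wants only that theorem can stop there. In Section~\ref{sec:sbd} we treat longer cycles and recover the theorem on \emph{squares by degree}~\cite[Theorem~3]{PGM}.

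Nothing in these proofs depends on the appendices. Appendix~\ref{apx:join} gives a shorter proof that \texttt{Join} is stable~\cite[Theorem~4]{PGM}, the central fact behind wPINQ itself, for arbitrary real weights. Appendix~\ref{apx:sharp} finds the best constant in the triangle theorem.

\section{Degree Histograms and Vertex Load}\label{sec:load}

We first recall how non-uniform Laplace noise gives privacy, and then reduce the resulting condition to a bound at a single vertex.

\subsection{Graphs \& differential privacy}

Graphs are finite, simple and undirected, and $d_u$ is the degree of vertex $u$. Two graphs are \emph{neighbors} if their edge sets differ in one edge. Isolated vertices will play no role, so the number of vertices need not be public.

\begin{definition}
A mechanism $M$ is \emph{$\epsilon$-DP} if $\Pr[M(G)\in S]\le e^{\epsilon}\Pr[M(G')\in S]$ for all neighbors $G,G'$ and all events $S$.
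\end{definition}

\noindent
Applying this $m$ times gives the factor $e^{\epsilon m}$ for graphs that differ in $m$ edges, which is the form used in~\cite{PGM}.

Fix $k\ge3$. The \emph{type} of a $k$-cycle in $G$ is the list of the degrees in $G$ of its vertices, in non-decreasing order. We write $h_G(t)$ for the number of $k$-cycles of type $t$.

\subsection{Non-uniform Laplace noise}

Let $s$ be a positive function on types, chosen without looking at the graph, and let $c>0$. We study the mechanism that publishes
\[
h_G(t)+\Lap\bigl(c\,s(t)/\epsilon\bigr)
\]
for every non-decreasing $k$-tuple $t$ of positive integers, whether or not $t$ occurs in $G$. The noise terms are independent, and $\Lap(\sigma)$ has density $e^{-|r|/\sigma}/(2\sigma)$.

By the standard argument~\cite{DMNS}, this mechanism is $\epsilon$-DP provided that
\begin{equation}\label{eq:sens}
\sum_t\frac{|h_G(t)-h_{G'}(t)|}{s(t)}\le c\qquad\text{for all neighbors }G,G'.
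\end{equation}
Indeed, shifting $\Lap(\sigma)$ by $\delta$ changes its density by a factor of at most $e^{|\delta|/\sigma}$. Only finitely many outputs are shifted, and by~\eqref{eq:sens} their factors multiply to at most $e^\epsilon$. The other outputs are independent of these and have the same law under both graphs. Note that~\eqref{eq:sens} remains true if $c$ or $s$ is increased.

\subsection{The load on a vertex}

\begin{definition}
Give each $k$-cycle of type $t$ the \emph{weight} $1/s(t)$. The \emph{load} $\ell_G(u)$ is the total weight of the $k$-cycles of $G$ that pass through $u$.
\end{definition}

\begin{claim}\label{clm:load}
If $\ell_G(u)\le L$ for every graph $G$ and vertex $u$, then \eqref{eq:sens} holds with $c=4L$.
\end{claim}

\begin{proof}
Let $G$ and $G'$ differ in the edge $ab$. The cycles that avoid both $a$ and $b$ are the same in the two graphs and have the same types, so they cancel in $h_G-h_{G'}$. Every other cycle of $G$ or of $G'$ adds at most its weight to the sum in~\eqref{eq:sens}. That sum is therefore at most
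$\ell_G(a)+\ell_G(b)+\ell_{G'}(a)+\ell_{G'}(b)\le4L$.
\end{proof}

\section{Graph Analyses with Vertex Load}

It remains to bound the load on one vertex $u$ of one graph. An isolated vertex has load zero, so we assume $d_u\ge1$.

\subsection{Triangles by degree (TbD)}\label{sec:tbd}

Take $k=3$ and $s(x,y,z)=x^2+y^2+z^2$. A triangle through $u$ is determined by two neighbors of $u$, and its weight is at most $1/d_u^2$. Hence
\[
\ell_G(u)\le\binom{d_u}{2}\frac1{d_u^2}\le\frac12 .
\]
By Claim~\ref{clm:load}, condition~\eqref{eq:sens} holds with $c=2$. We have proved:

\begin{theorem}\label{thm:tbd}
Let $\Delta(x,y,z)$ count the triangles whose vertices have degrees $x,y,z$. For any $c\ge2$, it is $\epsilon$-DP to publish all of the values
\[
\Delta(x,y,z)+\Lap\bigl(c\,(x^2+y^2+z^2)/\epsilon\bigr),\qquad x\le y\le z .
\]
\end{theorem}

\noindent
The case $c=6$ is Theorem~2 of~\cite{PGM}, whose query likewise sorts each triple before adding noise. (At $c=6$ one could even publish every ordering of every triple with fresh noise; see Appendix~\ref{apx:sharp}.)

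\subsection{Squares by degree (SbD) and longer cycles}\label{sec:sbd}

A longer cycle through $u$ can leave the neighborhood of $u$, so we look for it with a random walk. For any $k\ge3$ and any type $x_1\le\dots\le x_k$, take
\[
s(x_1,\dots,x_k)=x_1x_3x_4\cdots x_k ,
\]
the product of all the degrees but the second smallest.

List each $k$-cycle through $u$ as $u=u_1,u_2,\dots,u_k$, in a direction for which $d_{u_2}\le d_{u_k}$. Two vertices of the cycle then have degree at most $d_{u_k}$, so $d_{u_k}\ge x_2$. A simple random walk of $k-1$ steps from $u$ follows this list with probability
\[
\frac1{d_{u_1}\cdots d_{u_{k-1}}}=\frac{d_{u_k}}{x_1x_2\cdots x_k}\ge\frac1{s(x_1,\dots,x_k)} .
\]
Different cycles give disjoint events, so their weights add up to at most $1$. Claim~\ref{clm:load} with $L=1$ now yields:

\begin{theorem}\label{thm:cycles}
For each $k\ge3$, it is $\epsilon$-DP to publish the number of $k$-cycles of every type $x_1\le\dots\le x_k$ with added noise $\Lap(4x_1x_3x_4\cdots x_k/\epsilon)$, or with Laplace noise of any larger scales.
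\end{theorem}

\myparab{Squares.}
Theorem~3 of~\cite{PGM} publishes one count for each multiset of four degrees $v,x,y,z$, with noise of scale $6\bigl(vx(v+x)+yz(y+z)\bigr)/\epsilon$. This expression depends on the order in which the degrees are listed, and we can allow any order. Let $x_1\le\dots\le x_4$ be the sorted list. One of the four terms of
\[
vx(v+x)+yz(y+z)=v^2x+x^2v+y^2z+z^2y
\]
is $x_4^2$ times another of the degrees, and so is at least $x_1x_3x_4$. The theorem of~\cite{PGM} therefore follows from the case $k=4$ of Theorem~\ref{thm:cycles}.

\myparab{Example.}
Theorem~\ref{thm:cycles} can save more than a constant factor. The triangles of a wheel with $n\ge4$ spokes have type $(3,3,n)$. Their count receives noise of scale $12n/\epsilon$, where the original bound asks for $6(n^2+18)/\epsilon$.

\section{Related work}

\myparab{Weighted datasets.}
The triangle and square theorems, the weighted \texttt{Join} and its stability are all due to Proserpio, Goldberg and McSherry~\cite{PGM}, who build on PINQ~\cite{PINQ}. We also take from them the view that non-uniform noise amounts to weighting each subgraph according to its degrees. The survey~\cite{survey} discusses both statistics as applications of wPINQ, and we know of no earlier proof of either theorem besides the original.

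\myparab{Direct analyses of degree correlations.}
The closest precedent for our method is the analysis of the joint degree distribution by Sala et al.~\cite{Sala}, as reproved in~\cite[Appendix~C]{PGM}. That proof lists the edges at the two endpoints of the changed edge, before and after the change. Claim~\ref{clm:load} is the same decomposition applied to cycles. Applied to edges instead, with $s(x,y)=\max(x,y)$ and $L=1$, it returns their scale $4\max(x,y)/\epsilon$. Our contribution is to see that this decomposition suffices for the theorems of~\cite{PGM}, and to supply the load bounds. Wang and Wu~\cite{WW} take a different route to degree correlations, using smooth sensitivity~\cite{NRS} to choose noise that depends on the input graph.

\myparab{Classical ingredients.}
Reading the reciprocal of a product of branching factors as the probability of a random path, as we do in Section~\ref{sec:sbd}, is familiar from Knuth's estimator for the size of a search tree~\cite{Knuth}. The identity in Appendix~\ref{apx:join} adapts the usual way of comparing two normalized vectors, as in the Dunkl--Williams inequality~\cite{DW}.

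\section{Conclusions}

A histogram of cycles by degree is private once its noise is large enough to keep the load on every vertex bounded. For triangles, checking this means counting pairs of neighbors. For longer cycles, it means observing that the probabilities of disjoint events sum to at most one. These arguments concern particular statistics, and do not replace the ability of wPINQ to certify new queries automatically. For these statistics, they give shorter proofs and less noise.

\appendix

\section{Stability of Join}\label{apx:join}

A \emph{weighted dataset} is a real-valued function $A$ on records with $\|A\|=\sum_x|A(x)|<\infty$. The product $A\otimes B$ gives the pair $(x,y)$ the weight $A(x)B(y)$, so $\|A\otimes B\|=\|A\|\,\|B\|$. Every record has a key, and $A_\kappa$ is the restriction of $A$ to the records with key $\kappa$. The operator of~\cite{PGM} is
\[
\JoinOp(A,B)=\sum_\kappa\frac{A_\kappa\otimes B_\kappa}{\|A_\kappa\|+\|B_\kappa\|},
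\]
where a term with zero denominator is read as zero. The original proof of stability cross-multiplies two such fractions and compares the resulting polynomials in the norms. We clear only the larger denominator, which leaves nothing to expand.

\begin{theorem}
All weighted datasets $A,A',B,B'$ satisfy
\[
\|\JoinOp(A,B)-\JoinOp(A',B')\|\le\|A-A'\|+\|B-B'\| .
\]
\end{theorem}

\begin{proof}
Both sides are sums over keys, so we may assume there is one key. Changing one argument at a time, we may assume by symmetry that $B'=B$ and $\|A'\|\le\|A\|$. The case $B=0$ is trivial. Otherwise put $J=\JoinOp(A,B)$ and $J'=\JoinOp(A',B)$. Then
\[
(\|A\|+\|B\|)\,(J-J')=(A-A')\otimes B-(\|A\|-\|A'\|)\,J' .
\]
Since $\|J'\|\le\|A'\|\le\|A\|$, the right side has norm at most $\|A-A'\|\,(\|B\|+\|A\|)$. Divide by $\|A\|+\|B\|$.
\end{proof}

\noindent
Applying a reduction function to the output pairs only merges records, which cannot increase the distance.

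\section{The best constant for triangles}\label{apx:sharp}

\begin{theorem}
The mechanism of Theorem~\ref{thm:tbd} is $\epsilon$-DP if and only if $c\ge1/\sqrt2$.
\end{theorem}

\begin{proof}
\emph{Sufficiency.} For a triangle $uvw$ we have
\[
d_u^2+d_v^2+d_w^2=\bigl(\tfrac12d_u^2+d_v^2\bigr)+\bigl(\tfrac12d_u^2+d_w^2\bigr)\ge\sqrt2\,(d_ud_v+d_ud_w).
\]
As $\frac1{p+q}\le\frac14\bigl(\frac1p+\frac1q\bigr)$ for $p,q>0$, the weight of the triangle is at most
\[
\frac1{4\sqrt2}\Bigl(\frac1{d_ud_v}+\frac1{d_ud_w}\Bigr).
\]
The sum in parentheses is the probability that a two-step random walk from $u$ visits both $v$ and $w$. These events are disjoint for different triangles through $u$. Thus $\ell_G(u)\le1/(4\sqrt2)$, and Claim~\ref{clm:load} gives~\eqref{eq:sens} with $c=1/\sqrt2$.

\emph{Necessity.} Let $r$ be odd with $3\le r<n$. Place $n$ vertices on a circle, connect each to the nearest $(r-1)/2$ on either side, and add a hub adjacent to all $n$. Let $G$ consist of two disjoint copies of this graph, and let $G'$ be $G$ with an edge between the hubs. The new edge creates no triangle. It moves the $n(r-1)$ triangles at the hubs from type $(r,r,n)$ to type $(r,r,n+1)$, and all other triangles keep the type $(r,r,r)$. The sum in~\eqref{eq:sens} is therefore
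\[
D=n(r-1)\Bigl(\frac1{n^2+2r^2}+\frac1{(n+1)^2+2r^2}\Bigr),
\]
which tends to $1/\sqrt2$ as $n\to\infty$ with $r/n\to1/\sqrt2$.

Consider the event that the output for $(r,r,n)$ is at least $n(r-1)$ and the output for $(r,r,n+1)$ is at most $0$. It has probability $\frac14$ under $G$ and $\frac14e^{-\epsilon D/c}$ under $G'$. If $c<1/\sqrt2$, we can choose $n$ and $r$ so that $D>c$, and privacy fails.
\end{proof}

\myparab{Unsorted triples.}
Suppose that every ordered triple $(x,y,z)$ is published with its own independent noise. Each count then appears at most six times, so the sum in~\eqref{eq:sens}, taken over ordered triples, is at most $6/\sqrt2<6$. Theorem~2 of~\cite{PGM} thus holds under this stronger reading as well.

\end{document}
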